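# Invariance Suffices: Horizon-Free Guarantees for Unbiased Trace-Driven Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSim corrects biased traces by extracting latent factors whose distribution does not depend on the policy that collected them. Existing theory justifies this by identifying counterfactuals, under rank or variability conditions that can fail. We prove that identification is unnecessary. If the latents are exogenous and the trace is an injective function of them, a simulator whose latent *trajectories* are nearly policy invariant in a suitable trial is nearly unbiased for every policy. The latent process may have arbitrary dependence across time.

When the latent takes $n$ values, the number of trajectories needed does not depend on the horizon $H$. This holds for every logging policy that explores. It also holds for a single trial with a horizon-independent number of deterministic policies. For general latent spaces the cost is $\exp(\Theta(\sqrt H))$, and it falls to an optimal $\Theta(H)$ when exploratory steps are hidden from the controller.

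## 1 Introduction

*Omnia mutantur, nihil interit – Everything changes, nothing is lost. (Ovid: Metamorphoses XV, 165)*

A trace recorded under one algorithm carries the imprint of that algorithm's decisions. CausalSim, due to Alomar et al. [1], attributes each measurement to an action and an exogenous latent condition. It learns to extract the latents from a randomized control trial (RCT) by making them useless to a *policy discriminator*. It then replays them under a new policy.

When is the resulting simulation correct? The theorem in [1] recovers all counterfactuals at the population level. With $A$ actions, it requires an exact rank-$r$ model, at least $Ar$ policies, and a full-rank moment matrix. The authors note that their deployed learning method has no guarantee, and they leave a tighter theory open.

The horizon is a second obstacle. Sessions are long, and latent conditions need not be Markov or stationary. Even if the logs try each action with probability at least $\mu$, importance sampling can need $\mu^{-H}$ trajectories.

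We address both obstacles with one inequality: two systems that nearly agree on the logs must nearly agree under every policy. Our main findings are:

1. **Invariance certifies a simulator.** The squared total variation error under any target policy is at most $\kappa$ times the advantage of the best trajectory-level discriminator. With $n$ latent values, $\kappa=8n^2/\mu$.
2. **The horizon is free.** For a class $\mathcal F$ of candidate mechanisms, $\tilde O(n^2\log|\mathcal F|/(\mu\varepsilon^2))$ trajectories give accuracy $\varepsilon$. The factor $n^2/(\mu\varepsilon^2)$ is optimal.
3. **A fixed set of algorithms is enough.** One RCT with $\mathrm{poly}(n,A,\log|\mathcal F|)$ deterministic policies gives horizon-free guarantees for every mechanism in $\mathcal F$ and every latent law.
4. **With general latents, the logging design matters.** Ordinary exploration can cost $\exp(\Theta(\sqrt H))$, and we determine the constant in the exponent as $\mu\to0$. Hiding exploration from the controller gives linear cost.

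## 2 Motivation

Let actions, latents and traces be bits. The true mechanism is $m_t=u_t$, and a rival claims that $m_t=u_t\oplus a_t$.

### 2.1 Identification Asks Too Much

Suppose the latents are independent fair bits. The two mechanisms disagree about every counterfactual, and no experiment can separate them. Yet both produce the correct trajectory distribution under every policy.

### 2.2 One-Step Invariance Asks Too Little

Now let $u_1=\dots=u_H$ be one fair bit, and choose actions by fair coins. Each rival latent $\hat u_t=m_t\oplus a_t$, taken alone, is independent of all the coins. A discriminator that sees one step at a time, as in [1], accepts the rival. But replay under a constant action produces independent bits, whereas the true trace is constant. We therefore impose invariance on the whole latent trajectory.

## 3 Model and Problem Statement

### 3.1 Causal Model

There are $A\ge2$ actions. The latent space $\mathcal U$ and trace space $\mathcal M$ are standard Borel, and all maps are Borel. A *mechanism* $f$ is a family of injective maps $f_{t,a}:\mathcal U\to\mathcal M$. A *system* $(f,P)$ generates
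$$u=(u_1,\dots,u_H)\sim P,\qquad m_t=f_{t,a_t}(u_t),$$
where $P$ is any law on $\mathcal U^H$. Injectivity is the nonlinear form of the invertibility assumption in [1].

A *policy* chooses $a_t$ from the history $(a_{<t},m_{<t})$ and a random seed $\omega$ independent of $u$. We take the simulated component's dynamics and initial state as known, so a buffer or queue is a function of the history. Write $\mathbb P^\pi_{f,P}$ for the law of $(a_{1:H},m_{1:H})$ under policy $\pi$.

The logs are $N$ independent trajectories from a known *source* policy $b$. An RCT is a source whose seed includes the arm. A source is **$\mu$-exploring** if each arm draws $a_t$, using a fresh coin, from a history-dependent distribution giving every action probability at least $\mu$.

### 3.2 Problem Formulation

Given a target policy $\pi$ and a trajectory score in $[0,1]$, we want its expected score $V$.

To *replay* with a mechanism $g$, decode a log as $\hat u_t=g_{t,a_t}^{-1}(m_t)$. Then run $\pi$ on $\hat u$ under $g$, with a fresh seed.

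Let $d(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$. Recall that $\mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$. We call $\kappa$ a **transfer constant** of $b$ over a class $\mathcal F$ if
$$d\big(\mathbb P^\pi_{f,P},\mathbb P^\pi_{g,Q}\big)^2\le\kappa\, d\big(\mathbb P^b_{f,P},\mathbb P^b_{g,Q}\big)^2 \tag{1}$$
for all $f,g\in\mathcal F$, all laws $P,Q$, and all policies $\pi$.

**Proposition 3.1.** *Suppose (1) holds and the true mechanism lies in $\mathcal F$.*

1. **(Certificate)** *If $g\in\mathcal F$ decodes the logs almost surely, then for every target,*
$$\mathrm{TV}(\text{replayed law},\text{true law})^2\le\kappa\, I(\hat u_{1:H};\omega),$$
*where $I$ is mutual information and $\omega$ is the source's seed.*
2. **(Sample size)** *Suppose $\mathcal F$ is finite and $P$ has a density with respect to a known $\sigma$-finite measure, which is automatic for finite $\mathcal U$. For $\varepsilon,\delta\in(0,1)$, one can estimate $V$ within $\varepsilon$, with probability $1-\delta$, whenever*
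$$N\ge\frac{2\kappa}{\varepsilon^2}\ln\frac{3|\mathcal F|}{\varepsilon\delta}.$$

For $K$ equally likely deterministic arms, $I(\hat u;\omega)$ equals $\ln K$ minus the cross-entropy loss of the best policy discriminator. Part 1 is thus a guarantee for CausalSim's invariance objective, applied to trajectories. The proof is in Appendix A.

## 4 Theoretical Insights

### 4.1 Why Errors Need Not Accumulate

Return to the two mechanisms of §2. Expand the square roots of their latent laws in parity functions, and group the terms by the *last* time $t$ they involve.

Flipping $a_t$ reverses the sign of the rival's $t$-th group, and later actions cannot undo this. If both actions are tried and the logs agree, that group must be small in both systems. The groups remain orthogonal under every policy, so their squared errors add with no factor of $H$. Only the constant term remains, and no policy affects it.

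### 4.2 Formal Results

**Theorem 4.1 (Finite latent space).** *Let $|\mathcal U|=n$. The following hold for every horizon.*

1. **(Any exploring source)** *Every $\mu$-exploring source has transfer constant $8n^2/\mu$ over all mechanisms.*
2. **(A fixed deterministic trial)** *For every finite class $\mathcal F$, there is an RCT with*
$$K=O\big(A^2n^5\log^2(An)\log(An|\mathcal F|)\big)$$
*equally likely deterministic policies and transfer constant $16An^2$ over $\mathcal F$.*

For example, suppose each measurement has $B$ bits and the mechanism is time-invariant, as in [1]. We may take $\mathcal F$ to contain *all* such mechanisms, since $\log_2|\mathcal F|\le AnB$. Then neither $K$ nor $N$ depends on $H$.

For general latent spaces we also consider **blind exploration** around any incumbent policy. Mark each step independently with probability $p$, and act uniformly at marked steps. The incumbent acts at the other steps. It may know which past steps were marked, but it sees neither their actions nor their traces. Put $\mu=p/A$.

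**Theorem 4.2 (General latent space).** *Over all mechanisms:*

1. *Every $\mu$-exploring source has transfer constant $9J^24^J/\mu$, where $J=\lceil\sqrt{H\log_2(1/\mu)}\rceil$.*
2. *Blind exploration has transfer constant $41H/\mu$.*

The proofs are in Appendices B and C.

### 4.3 Discussion

**Can injectivity be dropped?** No. Let $u_t\in\{0,1\}^A$ and $m_t=u_t(a_t)$. For any source, some action sequence $a^*$ has probability at most $A^{-H}$ when the traces are independent fair bits. Let $u$ be uniform conditional on $\bigoplus_tu_t(a_t^*)$. The two parities give logged laws within total variation $A^{-H}$, while the target $a^*$ reveals the parity. So $\Omega(A^H)$ logs are needed even with a known mechanism.

**Must the deterministic arms react to the trace?** Yes. Given $K\le H$ fixed binary action sequences, some nonzero $w\in\mathbb F_2^H$ has the same inner product $c$ with all of them. Give the mechanisms of §2 uniform latents on $\langle w,u\rangle=0$ and $\langle w,u\rangle=c$, respectively. They agree on every arm, yet flipping one action in the support of $w$ separates them completely.

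**Limitations.** The policies in Theorem 4.1(2) come from the probabilistic method. The estimator in Proposition 3.1(2) may take time exponential in $H$. The next section gives an explicit estimator whose time and sample size are both polynomial in $H$.

## 5 Algorithm

For each pair $f,g$, we build one estimate that is nearly unbiased if *either* is true. First pad the pair as in Appendix A, so that each can decode whatever the other emits.

A *state* is a mechanism together with a latent path. A *hop* from $(f,u)$ runs the source on $u$ under $f$, with a fresh seed, and decodes the result with $g$. This gives a state $(g,v)$. Hops from $g$ to $f$ are symmetric.

**Algorithm 1 (Alternating replay).**

1. Discard mechanisms that cannot decode all logs. For each remaining $f$, let $\hat V_f$ be the average score of replays with $f$.
2. For each remaining pair $\{f,g\}$ and each log, decode with $f$ and make $k$ hops. Run the target once from each visited state, obtaining scores $x_0,\dots,x_k$. Start from the $g$-decoding to obtain $y_0,\dots,y_k$. Let $\hat V_{fg}$ be the average over logs of
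$$\sum_{j=0}^{k-1}(-1)^j(x_j+y_j)+(-1)^k\,\frac{x_k+y_k}{2}. \tag{2}$$
3. Choose $\hat f$ to minimize $\max_{g\ne f}|\hat V_f-\hat V_{fg}|$, and return $\hat V_{\hat f}$.

**Theorem 5.1.** *Take either source in Theorem 4.1, with its constant $\kappa$, and a finite class $\mathcal F$ containing the truth. Let*
$$k=\lceil\kappa(H\ln(2n)+\ln(6/\varepsilon))\rceil,\qquad N\ge18(2k+1)^2\varepsilon^{-2}\ln(2|\mathcal F|/\delta).$$
*Algorithm 1 has error at most $\varepsilon$ with probability $1-\delta$. It simulates $O(|\mathcal F|^2Nk)$ trajectories.*

The proof is in Appendix B.4.

## 6 Lower Bounds

For $\mu<1/2$, define
$$\lambda=\ln\frac{1-\mu}{\mu},\qquad \varphi(x)=-\ln\big(\mu e^x+(1-\mu)e^{-x}\big),\qquad c_\mu^2=\int_0^\lambda\frac{\varphi(x)}x\,dx.$$

**Theorem 6.1.** *Let $A=2$ and $\varepsilon\le1/18$. Each bound below holds for estimating $V$ within $\varepsilon$ with probability $2/3$, on an instance with two time-invariant candidate mechanisms and a known latent law.*

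1. *For $n\ge4$, even $H\ge n$, and $\mu\le1/4$, some $\mu$-exploring source with $n$ latent values requires $N=\Omega(n^2/(\mu\varepsilon^2))$.*
2. *When $\mathcal U=\mathcal M$ is the circle, every source requires $N=\Omega(H/\varepsilon^2)$.*
3. *On the circle, for $\mu<1/2$ and $0<c<c_\mu$, some $\mu$-exploring source requires $N=\Omega_{\mu,c}(e^{2c\sqrt H}/\varepsilon^2)$.*

*Moreover, $c_\mu>0$, and $c_\mu^2\sim\ln2\cdot\ln(1/\mu)$ as $\mu\to0$.*

Theorem 4.2(1) has exponent $(2+o(1))\sqrt{H\ln2\ln(1/\mu)}$, so the two constants agree as $\mu\to0$. The hard source in part 3 uses later actions to cancel its own exploration, which a blind controller cannot do. The proof is in Appendix D.

## 7 Related Work

**Counterfactual identification.** The closest work is [1] and its nonlinear successor by Nasr-Esfahany et al. [12]. The latter identifies bijective mechanisms under variability conditions, with scalar monotonicity in the instrumental-variable case. Instrumental quantile models use rank or completeness conditions [4, 9]. Our conclusions concern trajectory laws, and they hold even when individual counterfactuals cannot be identified.

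**Exogenous inputs.** Veritas [3] assumes a hidden Markov model with known emissions. Wan et al. [15] assume known dynamics and, in their main results, independent inputs. Here the mechanism is unknown and the input law is unrestricted.

**Policy evaluation.** Importance sampling [13] pays exponentially in the horizon. Under partial observability, this can be avoided through mixing [7], or through coverage and revealing conditions together with a model class for the entire process [17]. Recent work shows that history-dependent logging can remain exponentially hard under coverage conditions [8, 11]. To our knowledge, no horizon-free bound was known for our model.

**Techniques.** Appendix B.1 is an adaptive version of Witsenhausen's tensorization of maximal correlation [16]. Appendix B.3 adapts Bilu and Linial's construction of expander lifts [2]. Estimation through tests between convex sets follows Le Cam [10] and Donoho and Liu [5]. The alternating sum (2) is in the spirit of iterated bootstrap corrections [6]. The hard exploring sources in Appendix D are Santha–Vazirani sources [14].

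## 8 Concluding Remarks

With exogenous latents and injective traces, trajectory-level invariance in a suitable trial guarantees unbiased simulation. Three questions remain. Can horizon-free sample size be achieved in time polynomial in $H$? Can the deterministic trial be made explicit? What is the exact constant in the $\sqrt H$ exponent for fixed $\mu$?

## Appendix A: Comparing Two Systems

### A.1 Policies as Bijections

Fix $(f,P)$ and $(g,Q)$. Write $\Delta(\pi)=d(\mathbb P^\pi_{f,P},\mathbb P^\pi_{g,Q})$ and $\Delta_b=\Delta(b)$.

Let $\pi(a\|m)$ be the probability that $\pi$ outputs the action sequence $a$ when fed the trace sequence $m$. Let $f_aP$ be the trace law under the fixed sequence $a$. The trajectory law is $\pi(a\|m)\,(f_aP)(dm)$, so
$$\Delta(\pi)^2=\sum_a\int\pi(a\|m)\Big(\sqrt{d(f_aP)}-\sqrt{d(g_aQ)}\Big)^2. \tag{3}$$
In particular, $\Delta(\pi)^2=\mathbb E_\omega\Delta(\pi^\omega)^2$, where $\pi^\omega$ is $\pi$ with its seed fixed. It therefore suffices to prove (1) for deterministic targets.

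**Padding.** Add disjoint primed copies of $\mathcal U$ and $\mathcal M$. For each $t,a$, let $C=f_{t,a}(\mathcal U)\cap g_{t,a}(\mathcal U)$. Set $f_{t,a}(u')=g_{t,a}(u)$ if this value is outside $C$, and $f_{t,a}(u')=g_{t,a}(u)'$ otherwise. Extend $g_{t,a}$ symmetrically. The two extended maps are bijections onto the same set.

Primed latents have probability zero, so no trajectory law changes. Policies and scores ignore primes, except that Appendix B.3 builds its policies directly on the enlarged alphabet.

Through Appendix C, $\mathcal U$ denotes the padded space. Each $h_{t,a}=g_{t,a}^{-1}f_{t,a}$ is a bijection of $\mathcal U$. By relabeling the latents of $(g,Q)$ at each time, we may assume $h_{t,1}=\mathrm{id}$.

**Rules.** A *rule* $\sigma$ is a sequence of maps $\sigma_t:\mathcal U^{t-1}\to[A]$. A deterministic policy run under $f$ defines a rule. Conversely, a policy can implement any rule by decoding with $f$. Define
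$$\Phi_\sigma(u)_t=h_{t,\sigma_t(u_{<t})}(u_t).$$
This is a bijection, as it can be inverted one coordinate at a time. The policy produces the same trajectory from $u$ under $f$ as from $\Phi_\sigma(u)$ under $g$. Since trajectories determine latents,
$$\Delta(\sigma)=d(\Phi_\sigma P,Q). \tag{4}$$

### A.2 Proof of Proposition 3.1

For part 1, let $(f,P)$ be the truth and $Q$ the law of $\hat u$. The replayed law is $\mathbb P^\pi_{g,Q}$. Given $\omega$, the path $\hat u$ has law $\Phi_{\sigma^\omega}P$, where $\sigma^\omega$ is the source's rule. By (3) and (4),
$$\Delta_b^2\le\mathbb E_\omega\mathrm{KL}(\Phi_{\sigma^\omega}P\,\|\,Q)=I(\hat u;\omega).$$
Now apply (1).

For part 2, we use Le Cam's theorem [10, §16.4]. If two convex, commonly dominated sets of laws are at $d$-distance at least $\beta$, some test on $N$ samples errs with probability at most $e^{-N\beta^2/2}$ under every law in either set.

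For $f,g\in\mathcal F$ and $\theta\in\{0,\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$, test
$$\{\mathbb P^b_{f,P}:V(f,P)\le\theta\}\quad\text{against}\quad\{\mathbb P^b_{g,Q}:V(g,Q)\ge\theta+\varepsilon\}.$$
Here $P,Q$ range over the dominated laws, and an empty set loses to a nonempty one. Both sets are convex and dominated. By (1), their distance is at least $\varepsilon/\sqrt\kappa$. Output the least $\theta$ at which some $f$ wins against every $g$.

Let $f^*$ be the truth. If $\theta\ge V$, correct outcomes of the tests $(f^*,g,\theta)$ make $\theta$ eligible. If $\theta\le V-\varepsilon$, correct outcomes of the tests $(f,f^*,\theta)$ make it ineligible. There are at most $3|\mathcal F|/\varepsilon$ such tests, so a union bound finishes the proof. ∎

## Appendix B: Finite Latent Spaces

### B.1 An Orthogonal Decomposition

The padded space has $q=2n$ points, and all vector norms are Euclidean. Let $E_t$ be the space of functions on $\mathcal U$ that are constant on the orbits of the group generated by $h_{t,1},\dots,h_{t,A}$.

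**Lemma B.1.** *For $x,y\in E_t^\perp$,*
$$\sum_a\|x-y\circ h_{t,a}\|^2\ge q^{-2}(\|x\|^2+\|y\|^2).$$

*Proof.* Form the bipartite graph with edges $(u,h_{t,a}u)$. Place $x$ on the left vertices and $y$ on the right. Since $h_{t,1}=\mathrm{id}$, each component consists of two copies of an orbit, so its values have mean zero.

Consider a component with $\ell\le2q$ vertices whose values have range $r$. Their sum of squares is at most $\ell r^2/4$. A path of fewer than $\ell$ edges joins the extreme values, so the squared edge differences sum to at least $r^2/\ell$. The ratio is at least $4/\ell^2\ge q^{-2}$. Sum over components. ∎

Decompose the functions on $\mathcal U^H$ orthogonally into $\mathcal H_0=E_1\otimes\dots\otimes E_H$ and
$$\mathcal H_t=\mathbb R^{\mathcal U^{t-1}}\otimes E_t^\perp\otimes E_{t+1}\otimes\dots\otimes E_H,\qquad1\le t\le H.$$
The map $\Phi_\sigma$ moves each coordinate within its orbit, so composition with it fixes $\mathcal H_0$ pointwise. For $Y\in\mathcal H_t$ and $v=\Phi_\sigma(u)$, the same fact gives
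$$(Y\circ\Phi_\sigma)(u)=Y\big(v_{<t},\,h_{t,\sigma_t(u_{<t})}u_t,\,u_{>t}\big). \tag{5}$$
Thus $Y\circ\Phi_\sigma$ lies in $\mathcal H_t$ and does not depend on the rule after time $t$.

Say the source has *gap* $\gamma\le1$ if, for every $t\ge1$ and all $X,Y\in\mathcal H_t$,
$$\mathbb E_\omega\|X-Y\circ\Phi_{\sigma^\omega}\|^2\ge\gamma(\|X\|^2+\|Y\|^2). \tag{6}$$
By orthogonality, (6) then holds on all of $\mathcal H_0^\perp$.

Take $X=\sqrt P$ and $Y=\sqrt Q$, and split them along $\mathcal H_0\oplus\mathcal H_0^\perp$. By (4), every rule satisfies
$$\Delta(\sigma)^2=\|X_0-Y_0\|^2+\|X_\perp-Y_\perp\circ\Phi_\sigma\|^2.$$
The last term is always at most $2(\|X_\perp\|^2+\|Y_\perp\|^2)$. Its average under the source is at least $\gamma(\|X_\perp\|^2+\|Y_\perp\|^2)$. Hence gap $\gamma$ implies (1) with $\kappa=2/\gamma$.

### B.2 Proof of Theorem 4.1(1)

Let $X,Y\in\mathcal H_t$. Condition on the arm and the coins before time $t$. This fixes the bijection $u_{<t}\mapsto v_{<t}$. For each $u_{<t}$, every value of $\sigma_t(u_{<t})$ still has probability at least $\mu$.

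By (5) and Lemma B.1, the conditional expectation in (6) is at least
$$\frac\mu{q^2}\sum_{u_{<t},u_{>t}}\Big(\|X(u_{<t},\cdot,u_{>t})\|^2+\|Y(v_{<t},\cdot,u_{>t})\|^2\Big)=\frac\mu{q^2}(\|X\|^2+\|Y\|^2).$$
So $\gamma=\mu/q^2$ and $\kappa=8n^2/\mu$. ∎

### B.3 Proof of Theorem 4.1(2)

We use Lemma 3.3 of [2]. Suppose a real symmetric matrix $M$ has zero diagonal and row $\ell_1$-norms at most $2$. Suppose also that $|x^\top My|\le\alpha\|x\|\|y\|$ for all disjointly supported $0/1$ vectors, with $\alpha\le1$. Then $\|M\|\le C_0\alpha\ln(4/\alpha)$ for an absolute constant $C_0$.

Put $\gamma_0=1/(Aq^2)$. Choose $\alpha$ of order $\gamma_0/\ln(1/\gamma_0)$ so that $C_0\alpha\ln(4/\alpha)\le\gamma_0/2$.

**Construction.** We define the $K$ policies one step at a time. Suppose their first $t-1$ steps are fixed. For each arm and each trace history, draw the next action independently and uniformly. Only finitely many histories matter, because $\mathcal F$ is finite.

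Fix a pair $f,g$. For arm $i$, distinct prefixes $u\in\mathcal U^{t-1}$ produce distinct histories. Let $a_{i,u}$ be the corresponding random action and $v_i(u)$ the $g$-decoding. Let $W_t$ be the average over $i$ of the permutation matrices of
$$(u,x)\mapsto\big(v_i(u),h_{t,a_{i,u}}x\big).$$

For $X,Y\in\mathcal H_t$, the left side of (6) equals
$$\|X\|^2+\|Y\|^2-2\sum_{u_{>t}}X(\cdot,u_{>t})^\top W_t\,Y(\cdot,u_{>t}).$$
By the computation in B.2, its mean over the new actions is at least $\gamma_0(\|X\|^2+\|Y\|^2)$. It therefore suffices to choose the actions so that
$$\|W_t-\mathbb EW_t\|\le\gamma_0/2\quad\text{for every pair }f,g. \tag{7}$$
This gives gap $\gamma_0/2$ at level $t$, and later choices cannot disturb it. The transfer constant is then $4/\gamma_0=16An^2$.

**Bad events.** The support of $\mathbb EW_t$ is a bipartite graph of degree at most $KA$. Take nonempty sets $S$ of left vertices and $T$ of right vertices whose union is connected. Call the event
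$$|\mathbf 1_S^\top(W_t-\mathbb EW_t)\mathbf 1_T|>\alpha\sqrt{|S||T|}$$
*bad*, of size $j=|S|+|T|$.

If no bad event occurs, the reverse inequality holds for all $S,T$, by splitting into components and using Cauchy–Schwarz. Cauchy–Schwarz again verifies the hypothesis of the cited lemma for the symmetric matrix with off-diagonal blocks $W_t-\mathbb EW_t$ and its transpose. This yields (7).

Let $S_u$ and $T_v$ denote the fibers over prefixes. The quantity $K\mathbf 1_S^\top W_t\mathbf 1_T$ is a sum of independent terms indexed by $(i,u)$. Each lies in $[0,c_{i,u}]$, where $c_{i,u}=\min(|S_u|,|T_{v_i(u)}|)\le q$. Since $\sum c_{i,u}^2\le qK\min(|S|,|T|)$, Hoeffding's inequality bounds the probability of the bad event by $2e^{-\alpha^2Kj/q}$.

**Avoiding them.** A bad event of size $j$ depends on at most $Kj$ variables, namely the $a_{i,u}$ with $S_u\ne\emptyset$. In a graph of maximum degree $D$, each vertex lies in at most $(eD)^j$ connected sets of size $j$. So, counting all pairs $f,g$, each variable affects at most
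$$q|\mathcal F|^2(eKA)^j\le\Lambda^j,\qquad\Lambda=3qKA|\mathcal F|^2,$$
bad events of size $j$.

Give such an event weight $z=(4K\Lambda)^{-j}$. The events sharing a variable with it have total weight at most $Kj\sum_{l\ge1}(4K)^{-l}\le j/3$. Their product $\prod(1-z')$ is therefore at least $e^{-j}$.

The Lovász local lemma says that all bad events can be avoided if each has probability at most $z\prod(1-z')$. This holds once $\alpha^2K/q\ge\ln(8eK\Lambda)$. That condition does not involve $t$, and it is met by a $K$ of the stated size. ∎

### B.4 Proof of Theorem 5.1

Let $f$ be the truth and fix $g$. The $g$-decoding of a log is distributed as one hop from its $f$-decoding. Hence $\mathbb Ey_j=\mathbb Ex_{j+1}$, where we extend the $x$-sequence by one hop. Also $\mathbb Ex_0=V$. The mean of (2) telescopes to
$$V+\tfrac12(-1)^k(\mathbb Ex_{k+1}-\mathbb Ex_k).$$

Define $WY=\mathbb E_\omega[Y\circ\Phi_{\sigma^\omega}]$. The two kinds of hop have kernels $W$ and $W^\top$. Both fix $\mathcal H_0$ and preserve $\mathcal H_0^\perp$. By (6), they have norm at most $1-\gamma$ on $\mathcal H_0^\perp$, where $\gamma=2/\kappa$.

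Let $\phi_f,\phi_g$ be the expected target scores as functions of the latent path. For a deterministic target, $\phi_f=\phi_g\circ\Phi_\sigma$, so they have the same projection $\bar\phi$ on $\mathcal H_0$. Averaging over seeds extends this to randomized targets.

Given the initial path $u$, the mean of $x_j$ is an alternating product of $j$ factors $W,W^\top$ applied to $\phi_f$ or $\phi_g$. It is thus within $(1-\gamma)^jq^{H/2}$ of $\bar\phi(u)$. By the choice of $k$, the bias of (2) is at most $\varepsilon/6$.

The statistic (2) lies in an interval of length $2k+1$. By Hoeffding's inequality, with probability $1-\delta$, both $\hat V_f$ and all $\hat V_{fg}$ are within $\varepsilon/3$ of $V$. On this event the minimum in step 3 is at most $2\varepsilon/3$. Either $\hat f=f$, or
$$|\hat V_{\hat f}-V|\le|\hat V_{\hat f}-\hat V_{f\hat f}|+\varepsilon/3\le\varepsilon.\qquad∎$$

## Appendix C: General Latent Spaces

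### C.1 Proof of Theorem 4.2(1)

Define the pseudometric $\rho(\sigma,\sigma')=d(\Phi_\sigma P,\Phi_{\sigma'}P)$ on rules.

We can apply $\Phi_\sigma$ by first transforming the coordinates after $t$, and then transforming the first $t$. The second operation is a bijection determined by $\sigma_{\le t}$, and bijections preserve $d$. So if two rules share their first $t$ components, their distance does not depend on what those components are.

Let $D_t$ be the supremum of $\rho$ over such pairs. Then $D_H=0$. We claim that for $s\le t$,
$$D_s\le2D_t+2\mu^{-(t-s)/2}\Delta_b. \tag{8}$$

Take two rules $(\chi,\alpha,\beta)$ and $(\chi,\alpha',\beta')$, split after times $s$ and $t$. Let $b_\alpha$ follow the source outside $(s,t]$. Inside this block, it decodes with $f$ and follows $\alpha$. Define $b_{\alpha'}$ likewise.

Exploration gives $b_\alpha(a\|m)\le\mu^{-(t-s)}b(a\|m)$, and the same for $b_{\alpha'}$. By (3) and Jensen's inequality, some seed $\omega$ satisfies
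$$\Delta(b_\alpha^\omega)+\Delta(b_{\alpha'}^\omega)\le2\mu^{-(t-s)/2}\Delta_b.$$
The rules of these two policies have the form $(\tilde\chi,\alpha,\tilde\beta)$ and $(\tilde\chi,\alpha',\tilde\beta')$. By (4), their distance is at most the displayed sum.

In the original pair, replacing $\chi$ by $\tilde\chi$ leaves the distance unchanged. Replacing the two tails by $\tilde\beta,\tilde\beta'$ costs at most $D_t$ each. This proves (8).

Put $\ell=\log_2(1/\mu)$. Working backward from time $H$, use blocks of lengths $\lceil2j/\ell\rceil$ for $j=1,\dots,J$, truncated at time $0$. They cover the horizon because $J(J+1)/\ell\ge H$.

Let $r_j$ be the value of $D$ after $j$ blocks. By (8), $r_j\le2r_{j-1}+2^{j+1}\mu^{-1/2}\Delta_b$. Hence $D_0\le2J2^J\mu^{-1/2}\Delta_b$. Some source rule has $\Delta\le\Delta_b$, so every rule has
$$\Delta(\sigma)\le D_0+\Delta_b\le3J2^J\mu^{-1/2}\Delta_b.\qquad∎$$

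### C.2 Proof of Theorem 4.2(2)

Let $h_{t,a}$ act on coordinate $t$ of $\mathcal U^H$. These maps generate a countable group. Let $\nu$ be a mixture, with positive weights, of all translates of $P$ and $Q$ under this group.

Each $\Phi=\Phi_\sigma$ agrees piecewise with group elements, so it and its inverse preserve $\nu$-null sets. Thus
$$U_\Phi Z=(Z\circ\Phi^{-1})\sqrt{d(\Phi\nu)/d\nu}$$
defines an orthogonal operator on $L^2(\nu)$, compatible with composition. With $X=\sqrt{dP/d\nu}$ and $Y=\sqrt{dQ/d\nu}$, we have $\Delta(\sigma)=\|U_{\Phi_\sigma}X-Y\|$.

Write $U_{t,a}$ for the operator of $h_{t,a}$, and set
$$M_t=\frac1A\sum_aU_{t,a},\qquad L_t=\mathrm{Id}-M_t^*M_t,\qquad L=\sum_tL_t.$$
Operators at different times commute, and $0\preceq L_t\preceq\mathrm{Id}$.

**Upper bound for any rule.** Write $\Phi_\sigma=\Psi_1\circ\dots\circ\Psi_H$, where $\Psi_t$ applies $h_{t,\sigma_t(u_{<t})}$ to coordinate $t$ only. On the set $\{\sigma_t=a\}$ we have $U_{\Psi_t}Z=U_{t,a}Z$. Since $U_{t,1}=\mathrm{Id}$,
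$$\|U_{\Psi_t}Z-Z\|^2\le2\sum_a\|U_{t,a}Z-M_tZ\|^2=2A\langle Z,L_tZ\rangle.$$
Telescoping and Cauchy–Schwarz give
$$\|U_{\Phi_\sigma}Z-Z\|^2\le2AH\langle Z,LZ\rangle. \tag{9}$$

**Lower bound for the source.** Fix the marked set $S$ and the incumbent's seed. By blindness, the source's bijection is $\Xi\circ\prod_{t\in S}h_{t,a_t}$, where $\Xi$ does not depend on the marked actions. Mean squared distance to a fixed vector is at least the variance, so
$$\mathbb E_{a_S}\Big\|\prod_{t\in S}U_{t,a_t}X-U_\Xi^{-1}Y\Big\|^2\ge\Big\langle X,\Big(\mathrm{Id}-\prod_{t\in S}(\mathrm{Id}-L_t)\Big)X\Big\rangle.$$
Average over $S$ and apply the spectral theorem to the commuting operators $L_t$:
$$\Delta_b^2\ge\Big\langle X,\Big(\mathrm{Id}-\prod_t(\mathrm{Id}-pL_t)\Big)X\Big\rangle\ge\tfrac12\langle X,\min(1,pL)X\rangle.$$

Split $X=X'+X''$, where $X'$ is the spectral projection of $X$ onto $pL\le1$. Then $p\langle X',LX'\rangle+\|X''\|^2\le2\Delta_b^2$. By (9), Cauchy–Schwarz, and $H/\mu\ge2$,
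$$\|U_{\Phi_\sigma}X-X\|\le\sqrt{2AH\langle X',LX'\rangle}+2\|X''\|\le\sqrt{8H/\mu}\,\Delta_b.$$
Apply this to the target and to a source rule with $\Delta\le\Delta_b$. We obtain
$$\Delta(\sigma)\le\big(2\sqrt{8H/\mu}+1\big)\Delta_b\le\sqrt{41H/\mu}\,\Delta_b.\qquad∎$$

## Appendix D: Proof of Theorem 6.1

**A common instance.** Let $\mathcal U=\mathcal M$ be $\mathbb R/2\pi\mathbb Z$ or its subgroup of order $n\ge4$. The actions are $\pm1$, and the candidates are $f_a(u)=u$ and $g_a(u)=u+\eta a$.

Choose integers $w_t$ with $|w_H|=1$, and put
$$\Theta(u)=\sum_tw_tu_t,\qquad S_t=\sum_{s\le t}w_sa_s.$$
Let $P$ have density $1+9\varepsilon\cos\Theta$ with respect to the uniform law.

Let $\mathbb E_0$ refer to the source run on independent uniform traces. Relative to that law, the logs have density $1+9\varepsilon\cos\Theta(m)$ under $f$, and $1+9\varepsilon\cos(\Theta(m)-\eta S_H)$ under $g$. Both are at least $1/2$, so
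$$\mathrm{KL}\le\chi^2\le162\,\varepsilon^2\eta^2\,\mathbb E_0S_H^2.$$

Use the score $(1+\cos\Theta(m))/2$. For a fixed action sequence with $\cos(\eta S_H)\le0$, the two values differ by at least $9\varepsilon/4>2\varepsilon$. An accurate estimator therefore distinguishes the systems, and Pinsker's inequality forces $N\cdot\mathrm{KL}\ge2/9$. Thus
$$N\ge\big(729\,\varepsilon^2\eta^2\,\mathbb E_0S_H^2\big)^{-1}. \tag{10}$$

**A source that cancels its exploration.** For positive weights, let $a_t=\xi_t\,\mathrm{sgn}(S_{t-1})$, with $\mathrm{sgn}(0)=1$. The $\xi_t$ are independent, equal to $1$ with probability $\mu$ and to $-1$ otherwise. This source is $\mu$-exploring. Since $|S_t|\le\max(|S_{t-1}|+w_t\xi_t,\,w_t)$, induction gives
$$|S_H|\le\max_{1\le s\le H}Z_s,\qquad Z_s=w_s+\sum_{t>s}w_t\xi_t. \tag{11}$$

**Part 1.** Use this source with $w_t=1$ and $\eta=2\pi/n$. For the target, take a sequence whose sum is an even integer in $[n/4,3n/4]$.

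By (11) and the gambler's ruin formula, $\Pr(|S_H|\ge j)\le(\mu/(1-\mu))^{j-1}$. As $S_H$ is even, only $j\ge2$ contributes, so $\mathbb E_0S_H^2=O(\mu)$. Apply (10).

**Part 2.** Fix any source. Averaging over independent signs $w_t$ shows that some choice has $\mathbb E_0S_H^2\le H$. Take $\eta=2/H$ and the target $a_t=w_t$. Since $\cos2<0$, (10) applies.

**Part 3.** Use the cancelling source with $w_t=\bar w_{H-t}$, where $\bar w_k=\lceil e^{c\sqrt k}\rceil$. Take $\eta=2/\sum_tw_t$ and the constant target $+1$. Since $\sum_tw_t\ge e^{c\sqrt{H-1}}$, it suffices by (10) to bound $\mathbb E_0S_H^2$ uniformly in $H$.

The function $\varphi$ is strictly concave and vanishes at $0$ and $\lambda$. It is therefore positive between them, so $c_\mu>0$.

Apply $x_+^2\le e^{\theta x}/\theta^2$ with $\theta=\lambda/w_s$. Writing $k=H-s$, we get
$$\mathbb E(Z_s)_+^2\le\lambda^{-2}e^\lambda\,\bar w_k^2\,e^{-\Sigma_k},\qquad\Sigma_k=\sum_{j=1}^k\varphi(\lambda\bar w_{k-j}/\bar w_k).$$
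All summands of $\Sigma_k$ are nonnegative. For fixed $y>0$ and $j=\lceil y\sqrt k\rceil$, the ratio $\bar w_{k-j}/\bar w_k$ tends to $e^{-cy/2}$. Fatou's lemma gives
$$\liminf_{k\to\infty}\frac{\Sigma_k}{\sqrt k}\ge\int_0^\infty\varphi(\lambda e^{-cy/2})\,dy=\frac{2c_\mu^2}{c}>2c.$$
Hence $\sum_k\bar w_k^2e^{-\Sigma_k}<\infty$. By (11), $\mathbb E_0S_H^2\le\sum_s\mathbb E(Z_s)_+^2$ is bounded uniformly in $H$.

Finally, $0\le\varphi(x)\le x$ on $[0,\lambda]$. Also $\varphi(\lambda z)/\lambda\to\min(z,1-z)$ as $\mu\to0$. By dominated convergence,
$$\frac{c_\mu^2}{\lambda}\to\int_0^1\frac{\min(z,1-z)}z\,dz=\ln2.$$
Since $\lambda\sim\ln(1/\mu)$, the proof is complete. ∎
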